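\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\iseg}[1]{\llbracket #1\rrbracket}
\newcommand{\Sn}{\mathbb{S}^+_{\nu_n}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fn}{\tilde f_{\bW,\balpha}}
\newcommand{\fu}{f_{\bW,\balpha}}

\begin{document}

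\title{A short proof of the cylinder criterion for smooth non-negative
tensor factorization with missing entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A partially observed tensor may have no best non-negative approximation
of a given rank. Durand, Roueff, Jicquel and Paul showed that smoothness
penalties repair this defect: their penalized loss is coercive exactly
when every cylinder obtained by fixing the unpenalized indices contains
an observed entry. We give a short proof of their theorem in its full
generality. One direction takes a single limit, and the other exhibits
an unbounded set on which the loss is constant. The argument also yields
a criterion for arbitrary semi-norms, which we apply to spline penalties.
\end{abstract}

\begin{IEEEkeywords}
Non-negative tensor factorization, missing values, smoothness penalty,
coercivity, CP decomposition.
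\end{IEEEkeywords}

\section{Introduction}
Fitting a sum of rank-one tensors to multi-way data is an optimization
problem over an unbounded set, and its infimum need not be attained. One
cause is that large components can cancel each other \cite{dSL}.
Non-negativity constraints exclude this \cite{LC}. Missing entries bring
a second cause, already present for rank-one matrices
\cite[Example~2]{GG}: a component can grow where nothing is observed.
Durand, Roueff, Jicquel and Paul \cite[Theorem~III.2]{DRJP} determined
the patterns of missing entries for which a smoothness penalty prevents
such growth.

In this paper, we prove their theorem by looking directly at a component
that grows while the loss stays bounded. Its normalized factors have a
limit point, which defines a rank-one tensor that vanishes at all
observed indices and has zero penalty. Zero penalty forces the penalized
factors to be strictly positive. The support of this tensor therefore
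contains a whole cylinder, and that cylinder must be missing.

\subsection{Related work}
The only earlier proof that we know is the one in
\cite{DRJP}.\footnote{Statement numbers and comments refer to the
preprint of March 2022. We did not have access to the text of the
journal version.} It goes through a family of constrained problems, in
which the semi-norms of the factors are bounded instead of penalized.
Coercivity is first characterized on restricted sets of factors
(Proposition~VI.1). The constraint level at which it is lost is then
expressed as a min--max over coverings of the observed set by coordinate
slices (Lemma~VI.4), and a combinatorial study of these coverings decides
when that level is positive (Lemmas~VI.2 and~VI.3). A last step returns
to the penalized loss, by splitting the set of factors into two regions
for one implication and by building an approximating sequence for the
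other. The proof below needs no constrained problem, critical level or
covering. Accordingly, it does not give the formula for the critical
level, which is not part of the theorem.

The tools we use are known. Bounding one non-negative component by the
sum of all components is the idea of Lim and Comon
\cite[Theorem~6.1]{LC}, and it is also used in \cite{DRJP}. Our only
lemma is essentially \cite[Lemma~VI.2(ii)]{DRJP}, and we prove it in a
few lines. Passing to the limiting direction of an unbounded sequence is
standard in optimization \cite{AT}. The resulting condition is a rank-one
analogue of the classical requirement that the observation operator and
the penalty have no common null direction (see \cite{AV} for total
variation). Its counterpart for the unpenalized loss appears in
\cite[Proposition~VI.1]{DRJP}. Our contribution is to take the limit in
the data term and in the penalty at once, which removes the intermediate
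theory.

\subsection{Notation}
We mostly keep the symbols of \cite{DRJP}. Fix positive integers
$N,R,I_1,\dots,I_N$, write $\iseg{i,j}=\{i,\dots,j\}$, and let
$\cI=\prod_{n=1}^N\iseg{1,I_n}$, with elements $\bi=(i_1,\dots,i_N)$.
A matrix $\bA$ has columns $\ba_r$ and entries $a_{i,r}$. Expressions
such as $\{\bW=0\}$ or $\{\balpha>0\}$ stand for the set of indices whose
entry has the stated property. Each mode $n$ carries a norm $\nu_n$ and
a semi-norm $\mu_n$ on $\R^{I_n}$. As the dimension is finite, both are
continuous, and
\[
\Sn:=\{\ba\in\R_+^{I_n}:\nu_n(\ba)=1\}
\]
is compact and non-empty.

Section~\ref{sec:losses} defines the losses, Section~\ref{sec:main}
states the theorem, and Section~\ref{sec:spline} treats spline penalties.
The proofs are collected in Section~\ref{sec:proofs}.

\section{Penalized losses}\label{sec:losses}
Let $\bX\in\R^{\cI}$ be the data and $\bW\in\R_+^{\cI}$ the weights, a
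zero weight marking a missing entry. Fix $\balpha\in\R_+^N$ and integers
$d\geq p\geq1$. Mode $n$ is \emph{penalized} if $\alpha_n>0$.

A normalized parameter
$\btheta=(\blambda,\tilde\bA^{(1)},\dots,\tilde\bA^{(N)})$ belongs to the
closed set $\Theta:=\R_+^R\times\prod_{n=1}^N(\Sn)^R$. It represents the
tensor with entries
\[
Y_{\bi}(\btheta):=\sum_{r=1}^R\lambda_r\prod_{n=1}^N\tilde a^{(n)}_{i_n,r}\;,
\]
and its loss is
\begin{multline}\label{eq:normalized}
\fn(\btheta):=\sum_{\bi\in\cI}W_{\bi}^2
\bigl(X_{\bi}-Y_{\bi}(\btheta)\bigr)^2\\
+\sum_{n=1}^N\sum_{r=1}^R\alpha_n\lambda_r^d\,
\mu_n^p(\tilde\ba_r^{(n)})\;.
\end{multline}
An unnormalized parameter $\bA=(\bA^{(1)},\dots,\bA^{(N)})$ belongs to
$\prod_{n=1}^N\R_+^{I_n\times R}$. With the convention $0^0=1$, its loss
is
\begin{multline}\label{eq:unnormalized}
\fu(\bA):=\sum_{\bi\in\cI}W_{\bi}^2
\Bigl(X_{\bi}-\sum_{r=1}^R\prod_{n=1}^Na^{(n)}_{i_n,r}\Bigr)^2\\
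+\sum_{n=1}^N\sum_{r=1}^R\alpha_n\nu_n^{d-p}(\ba_r^{(n)})\,
\mu_n^p(\ba_r^{(n)})\prod_{m\neq n}\nu_m^d(\ba_r^{(m)})\;.
\end{multline}
These are the two criteria of \cite{DRJP}, written entry by entry.

\section{Coercivity and existence of a global optimum}\label{sec:main}
The function $\fn$ is \emph{coercive} if $\fn(\btheta)\to\infty$ as
$\|\btheta\|\to\infty$ within $\Theta$. The hypothesis on the semi-norms
involves the quantities
\begin{align*}
\psi_n&:=\sup\{\nu_n(\ba):\ba\in\R_+^{I_n},\ \mu_n(\ba)\leq1\}\;,\\
\psi_n'&:=\sup\{\nu_n(\ba):\ba\in\R_+^{I_n},\ \mu_n(\ba)\leq1,\
\min_ia_i=0\}\;.
\end{align*}
Following \cite{DRJP}, call $\mu_n$ admissible when
\begin{equation}\label{eq:AC}
\psi_n=\infty\quad\text{and}\quad\psi_n'<\infty\;.\tag{AC}
\end{equation}

\begin{definition}
Given $\cN\subset\iseg{1,N}$ and an index $j_n\in\iseg{1,I_n}$ for each
$n\in\cN$, we call
\[
\{\bi\in\cI:i_n=j_n\text{ for all }n\in\cN\}
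\]
an $\cN$-cylinder. For $\cN=\emptyset$, this set is $\cI$.
\end{definition}

\begin{theorem}[Durand, Roueff, Jicquel and Paul]\label{thm:main}
If \eqref{eq:AC} holds in every penalized mode, the following are
equivalent.
\begin{enumerate}[label=(\roman*)]
\item No $\{\balpha=0\}$-cylinder lies in $\{\bW=0\}$.
\item $\fn$ is coercive on $\Theta$.
\end{enumerate}
When they hold, $\fn$ attains its infimum on $\Theta$, and $\fu$ attains
its infimum on $\prod_{n=1}^N\R_+^{I_n\times R}$.
\end{theorem}

Both directions of the proof produce vectors $\bv^{(n)}\in\Sn$, one for
each mode, such that
\begin{subequations}\label{eq:null}
\begin{align}
W_{\bi}\prod_{n=1}^Nv^{(n)}_{i_n}&=0
&&\text{for all }\bi\in\cI\;,\label{eq:null-data}\\
\alpha_n\mu_n^p(\bv^{(n)})&=0
&&\text{for all }n\in\iseg{1,N}\;.\label{eq:null-pen}
\end{align}
\end{subequations}
Condition~\eqref{eq:AC} serves only to translate these equations into
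cylinders, so the proof gives the next statement as a by-product.

\begin{proposition}\label{prop:general}
For arbitrary semi-norms $\mu_1,\dots,\mu_N$, the function $\fn$ is
coercive on $\Theta$ if and only if \eqref{eq:null} has no solution in
$\prod_{n=1}^N\Sn$. Both losses then attain their infimum.
\end{proposition}

\section{Application to spline penalties}\label{sec:spline}
This section is not needed for Theorem~\ref{thm:main}. Given $I_n\geq2$
and knots $0<u_1<\dots<u_{I_n}<1$, the spline semi-norm is
$\mu_n(\ba)=\|s''\|_{L^2[0,1]}$, where $s$ is the natural cubic spline
with $s(u_i)=a_i$. Contrary to \cite[Lemma~III.1(ii)]{DRJP}, it does not
satisfy \eqref{eq:AC}. Indeed, for every $t>0$, the vector with entries
$t(u_i-u_1)$ is non-negative, has a zero entry and has semi-norm zero, so
that $\psi_n'=\infty$.

For this penalty, Assertion~(i) does not even ensure that a minimum
exists, as an adaptation of \cite[Example~2]{GG} shows. Let $N=2$, $R=1$
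and $I_1=I_2=I\geq2$, and penalize both modes. Observe only $X_{1,1}=0$
and $X_{1,I}=X_{I,1}=1$, with unit weights, so that (i) holds. Two factors
that are affine in the knots, with first entry $\varepsilon>0$ and last
entry $1/\varepsilon$, give $\fu=\varepsilon^4$. The infimum is thus zero.
It is not attained, because $a^{(1)}_1a^{(2)}_I=a^{(1)}_Ia^{(2)}_1=1$
forces $a^{(1)}_1a^{(2)}_1\neq0$.

Proposition~\ref{prop:general} supplies the right condition, which is
only slightly stronger than (i).

\begin{corollary}\label{cor:spline}
Let every penalized mode carry a spline semi-norm as above. Then $\fn$ is
coercive if and only if $\{\bW=0\}$ contains no product
$\cJ_1\times\dots\times\cJ_N$ in which $\cJ_n$ is a singleton when
$\alpha_n=0$, and is $\iseg{1,I_n-1}$ or $\iseg{2,I_n}$ when $\alpha_n>0$.
\end{corollary}

\section{Conclusion}
The penalized loss fails to be coercive exactly when some non-negative
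rank-one tensor is detected neither by the observations nor by the
penalty. Reading off the support of such a tensor gives the cylinder
criterion of \cite{DRJP} for admissible semi-norms, and a corrected
criterion for splines.

\section{Proofs}\label{sec:proofs}
\subsection{Preliminary result}
\begin{lemma}\label{lem:zeros}
Under \eqref{eq:AC}, the semi-norm $\mu_n$ has a zero in $\Sn$, and all
entries of any such zero are positive.
\end{lemma}
\begin{proof}
If there were no zero, $\mu_n$ would have a minimum $c>0$ on the compact
set $\Sn$, and homogeneity would give $\psi_n\leq1/c$. If a zero $\bv$
had a vanishing entry, we would have $\psi_n'\geq\nu_n(t\bv)=t$ for all
$t>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
We prove both implications by contraposition.

\smallskip
\noindent\textbf{Proof of (i) $\Rightarrow$ (ii).}
If $\fn$ is not coercive, it stays below some $M<\infty$ along a sequence
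in $\Theta$ whose norm tends to infinity. The sets $\Sn$ are compact, so
along a subsequence there is a fixed $r$ for which $\lambda_r\to\infty$
and $\tilde\ba_r^{(n)}\to\bv^{(n)}\in\Sn$ for every $n$. Each summand of
$Y_{\bi}(\btheta)$ is non-negative, and each summand of
\eqref{eq:normalized} lies in $[0,M]$. Hence, for all $\bi$ and $n$,
\begin{gather*}
0\leq\lambda_rW_{\bi}\prod_{m=1}^N\tilde a^{(m)}_{i_m,r}
\leq W_{\bi}Y_{\bi}(\btheta)\leq W_{\bi}X_{\bi}+\sqrt M\;,\\
0\leq\lambda_r^d\,\alpha_n\mu_n^p(\tilde\ba_r^{(n)})\leq M\;.
\end{gather*}
Dividing by $\lambda_r$ and $\lambda_r^d$ respectively and taking the
limit gives \eqref{eq:null}.

If $\alpha_n>0$, all entries of $\bv^{(n)}$ are positive by
\eqref{eq:null-pen} and Lemma~\ref{lem:zeros}. If $\alpha_n=0$, choose
$j_n$ with $v^{(n)}_{j_n}>0$, which is possible since $\bv^{(n)}\neq0$.
Then $\prod_nv^{(n)}_{i_n}>0$ on the $\{\balpha=0\}$-cylinder defined by
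these $j_n$. By \eqref{eq:null-data}, $\bW$ vanishes on this cylinder, so
(i) fails.

\smallskip
\noindent\textbf{Proof of (ii) $\Rightarrow$ (i).}
Suppose that $\bW$ vanishes on the $\{\balpha=0\}$-cylinder defined by
some indices $j_n$. If $\alpha_n=0$, let $\bv^{(n)}\in\Sn$ be the
normalized $j_n$-th coordinate vector. If $\alpha_n>0$, let
$\bv^{(n)}\in\Sn$ be a zero of $\mu_n$, given by Lemma~\ref{lem:zeros}.
The product $\prod_nv^{(n)}_{i_n}$ vanishes outside the cylinder, so
\eqref{eq:null} holds.

Take $\tilde\ba_r^{(n)}=\bv^{(n)}$ for all $r$ and $n$. By
\eqref{eq:null}, we have $\fn(\btheta)=\sum_{\bi}W_{\bi}^2X_{\bi}^2$ for
every $\blambda\in\R_+^R$, so (ii) fails.

\smallskip
\noindent\textbf{Existence of the minima.}
Under (ii), $\fn$ is continuous and coercive on the non-empty closed set
$\Theta$, so it attains its infimum. By homogeneity,
\eqref{eq:normalized} and \eqref{eq:unnormalized} agree term by term
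whenever
\[
\ba_r^{(n)}=t_{n,r}\,\tilde\ba_r^{(n)}\quad\text{and}\quad
\lambda_r=\prod_{n=1}^Nt_{n,r}\;,\qquad t_{n,r}\geq0\;.
\]
Every $\btheta$ occurs in such a pair, with $t_{n,r}=\lambda_r^{1/N}$. So
does every $\bA$, with $t_{n,r}=\nu_n(\ba_r^{(n)})$ and with
$\tilde\ba_r^{(n)}\in\Sn$ arbitrary when $t_{n,r}=0$. The two losses thus
take the same set of values, and $\fu$ attains its infimum too.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:general} and
Corollary~\ref{cor:spline}}
\begin{proof}[Proof of Proposition~\ref{prop:general}]
The first paragraph of the proof of (i)~$\Rightarrow$~(ii) derives a
solution of \eqref{eq:null} from non-coercivity. The second paragraph of
the proof of (ii)~$\Rightarrow$~(i) gives the converse. Neither these
paragraphs nor the existence argument use \eqref{eq:AC}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spline}]
In a penalized mode, \eqref{eq:null-pen} says that $v_i^{(n)}$ is an
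affine function of $u_i$. Such a vector of $\Sn$ is a positive constant
or is strictly monotone, so its support contains $\iseg{1,I_n-1}$ or
$\iseg{2,I_n}$. Both sets occur as supports, as one sees by normalizing
$(u_{I_n}-u_i)_i$ and $(u_i-u_1)_i$. In an unpenalized mode, every support
contains a singleton and every singleton is a support. Since
\eqref{eq:null-data} says that the product of the supports lies in
$\{\bW=0\}$, the claim follows from Proposition~\ref{prop:general}.
\end{proof}

\end{document}
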